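# On the convergence of warped proximal iterations under hypomonotonicity of the inverse: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Warped proximal iterations seek a zero of a possibly nonmonotone operator $A$ by means of a nonlinear kernel $W$. In this paper, we give a short, self-contained proof of the weak convergence theorem of Papadimitriou and Vu, in which $A^{-1}$ is $(\rho V,W)$-hypomonotone, $W+\gamma A$ is surjective, and the steps exceed a threshold. The proof evaluates one inequality at two kinds of points. For the main iterates, with $W$ injective, weakly continuous and coercive, it needs neither maximality nor a closed graph. We assume that a zero exists and that the steps stay away from $0$. For the auxiliary iterates, with uniformly Lipschitz resolvents, the closed-graph alternative of the theorem is false as printed. We prove it for a weak–strong closed graph and a weakly continuous kernel, and show by counterexamples that neither correction can be omitted.

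## 1. Introduction

Many optimality conditions in a real Hilbert space $\mathcal H$ take the form

$$\text{find } x\in\mathcal H \text{ such that } 0\in Ax, \tag{1.1}$$

where $A$ is set-valued. The proximal point algorithm solves (1.1) when $A$ is maximally monotone and has a zero [17]. It has since been extended to operators with a hypomonotone inverse [12] [8], and to "warped" resolvents, in which a nonlinear kernel $W$ replaces the identity [7] [10]. Papadimitriou and Vu [16] combined the two extensions through the notion of $(\rho V,W)$-hypomonotonicity. Their main result, [16, Theorem 4], concerns the weak convergence of the two sequences $(x_n)_{n\in\mathbb N}$ and $(y_n)_{n\in\mathbb N}$ generated by the method.

The objective of this work is to simplify the proof of that theorem. The argument in [16], the only one known to us in this generality, rests on a lemma on single-valuedness and averagedness of the resolvent, a proposition on closedness of the graph, and a convergence lemma imported from [18]. None of these is needed. The surjectivity of $W+\gamma A$, which is already among the hypotheses, identifies the weak cluster points of $(Wx_n)_{n\in\mathbb N}$ in one line. Hence this sequence converges weakly without any regularity of $W$, and both conclusions are read off from its limit.

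The printed statement cannot be proved word for word, because it is false in some cases. It leaves the existence of a zero implicit, it allows summable steps when $V=0$, and its second conclusion fails under its closed-graph alternative. Remark 3 lists the corrections, all of which the argument in [16] uses tacitly, and Proposition 5 gives the counterexamples. Apart from these corrections, our hypotheses are weaker than those of [16].

## 2. Background, Notation and Preliminary Results

We write $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$, and $\mathcal B(\mathcal H)$ for its bounded linear operators. For $A\colon\mathcal H\to2^{\mathcal H}$, we set $\operatorname{gra}(A)=\{(x,u)\mid u\in Ax\}$ and $\operatorname{zer}(A)=\{x\mid 0\in Ax\}$. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. Cluster points, weak continuity and closedness are all understood sequentially. In particular, $\operatorname{gra}(A)$ is closed in $\mathcal H^{weak}\times\mathcal H^{strong}$ if $u_n\in Ax_n$, $x_n\rightharpoonup x$ and $u_n\to u$ imply $u\in Ax$.

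Appendix A recalls (maximal) $(\rho V,W)$-hypomonotonicity and the resolvent $J^W_{\gamma A}=(W+\gamma A)^{-1}$. If $V\in\mathcal B(\mathcal H)$ and $A^{-1}$ is $(\rho V,W)$-hypomonotone, then, for all $(x,u)$ and $(y,v)$ in $\operatorname{gra}(A)$,

$$\langle Wx-Wy\mid u-v\rangle+\sigma\|u-v\|^2\ge0,\qquad\text{where }\sigma:=\rho\|V\|^2. \tag{2.1}$$

The proof of the main theorem cites only the following form of weak compactness.

**Fact 1** [3, Lemmas 2.45 and 2.46] *A bounded sequence in $\mathcal H$ has a weak cluster point. If it has only one, it converges weakly to that point.*

## 3. Main Algorithm

Let $W\colon\mathcal H\to\mathcal H$, and let $(\lambda_n,\gamma_n)_{n\in\mathbb N}$ be a sequence in $]0,+\infty[^2$. We consider any sequences in $\mathcal H$ that satisfy, for every $n\in\mathbb N$,

$$\begin{cases}y_n\in(W+\gamma_nA)^{-1}(Wx_n)\\ Wx_{n+1}=Wx_n+\lambda_n(Wy_n-Wx_n).\end{cases} \tag{3.1}$$

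The iteration and our proof relate to earlier work as follows.

(i) When $W=\mathrm{Id}$, (3.1) is the relaxed proximal point algorithm, analyzed for hypomonotone $A^{-1}$ in [12] [8]. The first assertion of Theorem 2 is in substance this classical result for the operator with graph $\{(Wx,u)\mid u\in Ax\}$, although we prove it directly. For bijective $W$, this change of variables appears in [1] and [13, Remark 4.3].

(ii) When $W$ is linear, self-adjoint and positive semidefinite, (3.1) is studied in [6] for monotone $A$ and in [9] [2] for nonmonotone $A$. The pattern of treating a reduced sequence first and recovering the full one afterwards is found in these works. In [2], the cluster points are identified through a demiclosedness assumption.

(iii) When $V=0$ and $\lambda_n\equiv1$, Le, Dao and Théra [13, Theorem 4.2] obtain weak convergence from a closed graph and a weakly continuous $W^{-1}$. They require only $\sum_n\gamma_n^2=+\infty$, a range of steps that we do not cover. For a Halpern-type variant, [13, Theorem 4.6] uses surjectivity of $W+\gamma A$ with no closedness assumption.

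(iv) The three devices in our proof are classical: the Fejér estimate [17], the easy half of Minty's theorem [14] (see [5] for its comonotone form), and Opial's uniqueness argument [15]. Our contribution is to apply them directly to $(Wx_n)_{n\in\mathbb N}$, which removes the auxiliary results of [16] and some of its hypotheses.

**Theorem 2** *Let $\rho\in\,]0,+\infty[$, $V\in\mathcal B(\mathcal H)$, $W\colon\mathcal H\to\mathcal H$ and $A\colon\mathcal H\to2^{\mathcal H}$. Suppose that $A^{-1}$ is $(\rho V,W)$-hypomonotone, that $\operatorname{zer}(A)\ne\varnothing$, and that $\operatorname{dom}(J^W_{\gamma A})=\mathcal H$ for some $\gamma>\rho\|V\|^2$. Let $\varepsilon\in\,]0,1[$, and let (3.1) hold with*

$$\lambda_n\in[\varepsilon,1]\quad\text{and}\quad1-2\rho\|V\|^2/\gamma_n\ge\varepsilon\qquad(n\in\mathbb N).$$

*If $V=0$, suppose also that $\inf_n\gamma_n>0$. Then there exists $\bar x\in\operatorname{zer}(A)$ such that $Wx_n\rightharpoonup W\bar x$ and $Wy_n\rightharpoonup W\bar x$. Moreover, the following hold.*

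(i) *If $W$ is injective and weakly continuous, and $\lim_{\|x\|\to\infty}\|Wx\|=\infty$, then $x_n\rightharpoonup\bar x$.*

(ii) *Suppose that there exists $\mu>0$ such that, for every $n\in\mathbb N$ and all $(x,u)$ and $(y,v)$ in $\operatorname{gra}(J^W_{\gamma_nA})$,*

$$\|u-v\|\le\mu\|x-y\|. \tag{3.2}$$

*Then $y_n\rightharpoonup\bar x$ under either of the following conditions.*

*(c1) $A^{-1}$ is maximally $(\rho V,W)$-hypomonotone and $W$ is weakly continuous.*

*(c2′) $\operatorname{gra}(A)$ is closed in $\mathcal H^{weak}\times\mathcal H^{strong}$ and $W$ is weakly continuous.*

**Proof.** See Appendix B.1. □

**Remark 3** *Theorem 2 compares with [16, Theorem 4] as follows.*

(a) *Conclusion (i) no longer requires maximality or a closed graph. The resolvent needs full domain for one value of $\gamma$ instead of all.*

(b) *The hypothesis $\operatorname{zer}(A)\neq\varnothing$ is necessary, since each conclusion exhibits a zero. The bound $\inf_n\gamma_n>0$ is automatic when $V\ne0$, since then $\gamma_n>2\rho\|V\|^2>0$. It cannot be omitted when $V=0$, by Proposition 5(i).*

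(c) *Condition (c2) of [16] asks only that $\operatorname{gra}(A)$ be closed in $\mathcal H^{strong}\times\mathcal H^{weak}$. However, Proposition 3, Remark 5 and the proof in [16] use the opposite order of topologies, and step (C.13) there relies on weak continuity of $W$. Condition (c2′) records these two uses. Neither can be omitted, by Proposition 5(ii).*

(d) *We read the words "maximally hypomonotone" in condition (c1) of [16] as in Proposition 3 of that paper. If they mean instead that $A^{-1}+\rho'\,\mathrm{Id}$ is maximally monotone for some $\rho'>0$, then $\operatorname{gra}(A)$ is closed in $\mathcal H^{weak}\times\mathcal H^{strong}$ by [3, Proposition 20.38], and (c2′) applies.*

## 4. Applications and Counterexamples

In this section, we show that the correction to (c2) is unnecessary in finite dimension and necessary in general. Nothing here is used in the proof of Theorem 2. By the *general hypotheses* we mean those of Theorem 2 that precede item (i).

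### 4.1. Finite-dimensional inclusions

**Corollary 4** *Suppose that $\mathcal H$ is finite-dimensional and that the general hypotheses and (3.2) hold. Then $(y_n)_{n\in\mathbb N}$ converges to a point in $\operatorname{zer}(A)$, with no maximality, closedness or continuity assumption on $A$ or $W$.*

**Proof.** See Appendix C.1. □

### 4.2. Counterexamples

**Proposition 5** *The following examples exist, each with $\operatorname{dom}(J^W_{\gamma A})=\mathcal H$ for every $\gamma>0$.*

(i) *An example with $V=0$ that satisfies all the hypotheses of Theorem 2, including those in (i) and (ii), except $\inf_n\gamma_n>0$, and in which $(x_n)_{n\in\mathbb N}$ and $(y_n)_{n\in\mathbb N}$ converge to a point outside $\operatorname{zer}(A)$.*

(ii) *Two examples that satisfy the general hypotheses and (3.2), and in which $(y_n)_{n\in\mathbb N}$ does not converge weakly, although*

(a) *in the first, $\operatorname{gra}(A)$ is closed in both $\mathcal H^{weak}\times\mathcal H^{strong}$ and $\mathcal H^{strong}\times\mathcal H^{weak}$;*

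(b) *in the second, $\operatorname{gra}(A)$ is closed in $\mathcal H^{strong}\times\mathcal H^{weak}$, and $W$ is bounded and linear, hence weakly continuous.*

**Proof.** See Appendix C.2. □

## Appendix A. Definitions

These are Definitions 11 and 13 of [16], the first written out for $A^{-1}$.

**Definition 6** *Let $\rho>0$, and let $V$ and $W$ map $\mathcal H$ to $\mathcal H$. The operator $A^{-1}$ is $(\rho V,W)$-hypomonotone if*

$$\langle Wx-Wy\mid u-v\rangle+\rho\|Vu-Vv\|^2\ge0 \tag{A.1}$$

*for all $(x,u)$ and $(y,v)$ in $\operatorname{gra}(A)$. It is maximally so if, in addition, every $(y,v)\in\mathcal H^2$ that satisfies (A.1) for all $(x,u)\in\operatorname{gra}(A)$ belongs to $\operatorname{gra}(A)$.*

**Definition 7** *For $\gamma>0$, the $W$-resolvent of $A$ is $J^W_{\gamma A}=(W+\gamma A)^{-1}$. Thus $p\in J^W_{\gamma A}z$ means that $z=Wp+\gamma v$ for some $v\in Ap$.*

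## Appendix B. Proof of Section 3

### B.1. Proof of Theorem 2

**Proof.** Set $Z=W(\operatorname{zer}(A))$, $z_n=Wx_n$ and $r_n=Wx_n-Wy_n$. Then (3.1) says that $r_n/\gamma_n\in Ay_n$ and $z_{n+1}=z_n-\lambda_nr_n$. By (2.1), for every $(p,v)\in\operatorname{gra}(A)$,

$$\langle z_n-r_n-Wp\mid r_n/\gamma_n-v\rangle+\sigma\|r_n/\gamma_n-v\|^2\ge0. \tag{B.1}$$

*Step 1.* Let $z=Wp$ with $p\in\operatorname{zer}(A)$, and take $v=0$ in (B.1). This gives

$$2\langle z_n-z\mid r_n\rangle\ge(2-2\sigma/\gamma_n)\|r_n\|^2\ge(1+\varepsilon)\|r_n\|^2.$$

Expanding the square and using $\lambda_n\in[\varepsilon,1]$, we obtain

$$\|z_{n+1}-z\|^2\le\|z_n-z\|^2-\lambda_n(1+\varepsilon-\lambda_n)\|r_n\|^2\le\|z_n-z\|^2-\varepsilon^2\|r_n\|^2.$$

Hence $(\|z_n-z\|)_{n\in\mathbb N}$ converges for every $z\in Z$. As $Z\neq\varnothing$, the sequence $(z_n)_{n\in\mathbb N}$ is bounded and $r_n\to0$. Since $\inf_n\gamma_n>0$, also $r_n/\gamma_n\to0$.

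*Step 2.* Let $z$ be a weak cluster point of $(z_n)_{n\in\mathbb N}$. Since $\operatorname{dom}(J^W_{\gamma A})=\mathcal H$, we can write $z=Wp+\gamma v$ with $(p,v)\in\operatorname{gra}(A)$. In the inner product in (B.1), the second factor converges strongly. Passing to the limit along a subsequence that converges weakly to $z$, we get

$$0\le\langle z-Wp\mid-v\rangle+\sigma\|v\|^2=(\sigma-\gamma)\|v\|^2.$$

Since $\gamma>\sigma$, it follows that $v=0$, so $z=Wp\in Z$.

*Step 3.* If $z$ and $z'$ are weak cluster points of $(z_n)_{n\in\mathbb N}$, then, by Steps 1 and 2,

$$2\langle z_n\mid z-z'\rangle=\|z_n-z'\|^2-\|z_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Its limit equals both $2\langle z\mid z-z'\rangle$ and $2\langle z'\mid z-z'\rangle$, so $z=z'$. By Fact 1, $z_n\rightharpoonup W\bar x$ for some $\bar x\in\operatorname{zer}(A)$. Then $Wy_n=z_n-r_n\rightharpoonup W\bar x$ as well.

(i) The sequence $(x_n)_{n\in\mathbb N}$ is bounded, because $(Wx_n)_{n\in\mathbb N}$ is bounded and $\|Wx\|\to\infty$ as $\|x\|\to\infty$. Each of its weak cluster points $x$ satisfies $Wx=W\bar x$ by weak continuity, hence $x=\bar x$ by injectivity. Fact 1 gives $x_n\rightharpoonup\bar x$.

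(ii) Since $y_n\in J^W_{\gamma_nA}z_n$ and $\bar x\in J^W_{\gamma_nA}W\bar x$, (3.2) yields

$$\|y_n-\bar x\|\le\mu\|z_n-W\bar x\|, \tag{B.2}$$

so $(y_n)_{n\in\mathbb N}$ is bounded. Let $y$ be one of its weak cluster points. By weak continuity, $Wy=W\bar x$. Moreover, $0\in Ay$:

- Under (c1), the pair $(\bar x,0)$ satisfies (A.1) against every point of $\operatorname{gra}(A)$. So does $(y,0)$, because $Wy=W\bar x$, and maximality applies.
- Under (c2′), this follows from $r_n/\gamma_n\in Ay_n$ and $r_n/\gamma_n\to0$.

Thus $y$ and $\bar x$ both lie in $J^W_{\gamma_0A}W\bar x$, and (3.2) forces $y=\bar x$. Fact 1 gives $y_n\rightharpoonup\bar x$. □

## Appendix C. Proof of Section 4

### C.1. Proof of Corollary 4

**Proof.** In finite dimension, Theorem 2 gives $Wx_n\to W\bar x$. The estimate (B.2), which uses only (3.2), then gives $y_n\to\bar x$. □

### C.2. Proof of Proposition 5

**Proof.** (i) Take $\mathcal H=\mathbb R$, $A=W=\mathrm{Id}$, $V=0$, $\lambda_n=1$, $\gamma_n=2^{-n}$ and $x_0=1$. The operator $A$ is continuous and maximally monotone, (3.2) holds with $\mu=1$, and $\operatorname{zer}(A)=\{0\}$. However, $y_n=x_{n+1}=\prod_{k=0}^n(1+2^{-k})^{-1}$ decreases to a limit that is at least $e^{-2}$.

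(ii) We use Güler's counterexample [11] (see also [4]). There exist a proper lower semicontinuous convex function $f$ on $\ell^2$ and a point $p_0$ such that, with $P=(\mathrm{Id}+\partial f)^{-1}$, the sequence $p_{n+1}=Pp_n$ converges weakly, but not strongly, to a minimizer $\bar p$ of $f$. Recall from [3] that $\partial f$ is maximally monotone. Consequently, $\mathrm{Id}+\gamma\partial f$ is surjective for every $\gamma>0$, $P$ is nonexpansive, and $\operatorname{gra}(\partial f)$ is closed for both orders of the weak and strong topologies.

The set $\{p_n\mid n\in\mathbb N\}$ is not totally bounded, for otherwise its weak convergence would be strong. Hence there are $\delta>0$ and a subsequence $(p_{k_j})_{j\in\mathbb N}$ whose terms are at mutual distance at least $\delta$. Let $\varphi$ be the distance function to $\{p_{k_{2j}}\mid j\in\mathbb N\}$. It is $1$-Lipschitz, and $(\varphi(p_n))_{n\in\mathbb N}$ diverges because $\varphi(p_{k_{2j}})=0$ and $\varphi(p_{k_{2j+1}})\ge\delta$.

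On $\mathcal H=\ell^2\times\mathbb R$, define

$$\begin{aligned}&\text{(a)}\quad W(p,t)=(p,\,t-\varphi(p)),&&A(p,t)=\partial f(p)\times\{0\};\\ &\text{(b)}\quad W(p,t)=(p,\,0),&&A(p,t)=\partial f(p)\times\{t-\varphi(p)\}.\end{aligned}$$

Take $V=\mathrm{Id}$, $\rho=1/4$, $\varepsilon=1/2$ and $\lambda_n=\gamma_n=1$. In both cases, the inner product in (A.1) involves only the first components, so it is nonnegative by monotonicity of $\partial f$. Also, $(\bar p,\varphi(\bar p))\in\operatorname{zer}(A)$, and $W+\gamma A$ is surjective for every $\gamma>0$. The stated closedness properties follow from those of $\operatorname{gra}(\partial f)$ and the continuity of $\varphi$.

The two examples have the same resolvent,

$$J^W_A(p,t)=\big(Pp,\;t+\varphi(Pp)\big),$$

which is Lipschitz, so (3.2) holds. Finally, $x_n=(p_n,\varphi(p_n))$ and $y_n=x_{n+1}$ satisfy (3.1), because $Wx_n=(p_n,0)$. The last coordinate of $y_n$ diverges, so $(y_n)_{n\in\mathbb N}$ does not converge weakly. □
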